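# Noise Recycling: What Denoising Does in Asynchronous Differentially Private Primal-Dual Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*— DP-Norm, the differentially private decentralized algorithm of Fukami et al., penalizes its dual variables to limit their growth under privacy noise. We ask what this penalty does for the learned model. We assume memoryless random message timing, fresh noise in each message, $K\ge2$ local steps per message on average, and a normalized penalty weight $\kappa\in[0,1]$. An exact energy identity shows that random timing recycles noise that would otherwise be averaged out. On an arc-transitive graph with $N$ nodes, $b_1$ independent cycles and normalized Laplacian eigenvalues $\ell_i$, the effective number of averaged messages is $\Gamma\asymp1+b_1+N/K+\sum_{i\ge2}\kappa/(\kappa+\ell_i)$. The upper bound holds on every connected graph. For convex, smooth, Lipschitz losses on regular graphs, with full-batch gradients and enough data and rounds, we prove matching upper and lower bounds on the excess risk at the best step size. Both are proportional to $\sqrt{\text{degree}/\Gamma}$. Thus, on a ring with $K\ge N$, the unpenalized algorithm gains only a constant factor from collaboration, while any constant $\kappa>0$ gives the full factor $\sqrt N$ on every regular graph.**

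***Index Terms*— Federated learning, differential privacy, primal-dual optimization, asynchronous communication, cycle space.**

## I. Introduction

When $N$ nodes add independent noise to their messages, collaboration should reduce the privacy error by a factor $\sqrt N$. This *linear speed-up* is a main reason for a node to join private federated learning (FL).

Fukami et al. [1] introduced differential privacy (DP) into Edge Consensus Learning (ECL) [2], a primal-dual method based on Peaceman-Rachford splitting. In experiments on a ring with random message timing, they saw the dual variables grow and learning stall. They therefore added a *denoising* term $\frac\alpha2\|\lambda\|^2$ to the dual cost and called the result DP-Norm. Their theory covers synchronous communication. Its bound on the model error has no $\sqrt N$ gain and is the same for $\alpha=0$ and $\alpha>0$. Yet in their experiments only the denoised learning curves became smoother as nodes were added [1, App. A-F].

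This suggests a question: *over how many messages does the algorithm actually average its noise, and how does denoising change that number?*

The answer depends on the cycles of the graph. The mean dynamics damp disagreement between nodes, but random timing turns the damped energy into new noise. Without denoising and with many local steps, almost all of this energy ends in one of two places. One is the consensus model, where it does harm. The other is the space of circulations of the dual variables, where it does none. A ring has a single circulation, so a constant fraction of the noise energy of all $N$ nodes reaches the model. Denoising gives the energy another way out.

Our contributions are as follows.

### A. (C1) Energy Identity (Sec. IV)

We derive an exact energy balance for DP-Norm with memoryless timing and fresh noise in each message. It holds for arbitrary gradients.

### B. (C2) Noise Law (Subsec. V-C)

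We determine the effective number $\Gamma$ of averaged messages up to absolute constants on arc-transitive graphs, and bound it on all connected graphs. Without denoising, $\Gamma\to b_1+\frac13$ as $K\to\infty$ on trees and arc-transitive graphs. For these graphs we also give an exact formula without denoising when each message is sent once per round and used from the next round.

### C. (C3) Matching Risk Bounds (Subsec. V-D)

For convex, smooth, Lipschitz losses on regular graphs, with full-batch gradients and enough data and rounds, $\Gamma$ determines the excess risk. To our knowledge, this is the first proof that random timing can remove the linear speed-up of a primal-dual method, and that dual regularization restores it.

## II. Preliminary

### A. Problem Settings

The network is a connected simple graph with $N\ge2$ nodes, $E$ edges, degrees $E_i$ and cycle rank $b_1=E-N+1$. Its normalized Laplacian has eigenvalues $0=\ell_1<\ell_2\le\dots\le\ell_N\le2$. Node $i$ holds $d$ records, and $f_i:\mathbb R^p\to\mathbb R$ is their mean loss. The objective is $f=\frac1N\sum_if_i$.

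Each edge gives two *arcs*: $e=(i|j)$, owned by $i$, and $\bar e=(j|i)$, owned by $j$. We write $r_e$ for the effective resistance of the edge. A graph is *arc-transitive* if its automorphisms act transitively on arcs. Rings, hypercubes and complete graphs are examples.

On vectors indexed by arcs, $P$ swaps $e$ and $\bar e$, and the projection $\Pi$ averages over arcs with the same owner. Put
$$x_{\rm s}=\tfrac12(x+Px),\qquad x_{\rm a}=\tfrac12(x-Px),\qquad \operatorname{avg}x=\tfrac1{2E}\textstyle\sum_ex_e .$$
We identify a node vector $w$ with the arc vector $w_{i|j}=w_i$, so $\|w\|^2=\sum_iE_i\|w_i\|^2$. On node vectors, $I-\Pi P$ has eigenvalues $\ell_i$.

A *circulation* is an arc vector with $Px=-x$ and $\Pi x=0$. Scalar circulations form a space of dimension $b_1$, with orthogonal projection $\Pi_{\mathcal C}$. For the indicator $\mathbb 1_e$ of an arc, $\|\Pi_{\mathcal C}\mathbb 1_e\|^2=(1-r_e)/2$ [3, Ch. 2].

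Throughout, $C$ denotes absolute constants, and $\asymp$ hides only such constants.

### B. Differential Privacy

We require $(\varepsilon,\delta)$-DP under replacement of one record, with $\varepsilon,\delta\in(0,1)$. The observer sees every message and its timing. We use two published facts.

- $M$ adaptively chosen Gaussian releases with sensitivity $\Delta$ and noise level $\sigma$ are at least as private as one release with sensitivity $\Delta\sqrt M$ [4].
- One release is $(\varepsilon,\delta)$-DP if $\sigma>\Delta\sqrt{2\log(1.25/\delta)}/\varepsilon$ [5, Thm. A.1].

## III. Prior Works

### A. Private and Noisy Decentralized Optimization

The privacy term in [1, Thm. 2] is $\widetilde O(\sqrt p/(d\varepsilon))$. It bounds a Bregman divergence from the stationary point of the *penalized* problem. With a server, $\sqrt p/(d\varepsilon\sqrt N)$ is the optimal rate up to logarithms for a broad class of protocols [6]. Theorem 3 attains this rate for the *original* objective, asynchronously and without a server.

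Linear speed-up is known for a synchronous generalization of averaged ECL [7] and for recent synchronous private methods [8]. Majzoobi et al. [9] bound the steady-state error of noisy synchronous ADMM. Cyffers et al. [10] allow random block updates in private fixed-point iterations, but their utility bound requires a strict contraction. This excludes the undamped directions that matter here.

### B. Random Updates

Iutzeler et al. [11] analyze random block updates through an expected squared norm. Lemma 1 adapts this idea to inexact local steps. The closest work is that of Jordan et al. [12] on the stochastic primal-dual method of multipliers. They use the fact that random updating equals operator averaging in expectation, and show that *initial* noise persists in a non-convergent dual subspace. We study noise injected at every step, for which the two operations behave very differently.

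The loop-gain matrix in Appendix B is a standard tool for multiplicative noise [13]. Random links are known to amplify additive noise in consensus networks [14]. In contrast, for many randomized averaging schemes the error caused by random updates vanishes as $N$ grows [15]. Our contribution is to evaluate the gain for DP-Norm and connect it to the excess risk. The upper bound on the risk uses the usual virtual-average argument, as in [7].

## IV. Algorithm Formulation

### A. Update Rule With Random Timing

In [1, Alg. 1], put $u_{i|j}=\mathbf A_{i|j}\mathbf z_{i|j}$, $\eta_i=1/(\mu E_iK)$ and $\kappa=\alpha\eta_i$. As in the privacy analysis of [1], $\gamma=1+\kappa$ is common to all nodes. On irregular graphs this means scaling $\alpha$ with the degree. Define
$$h=\frac1K,\qquad\beta=\frac2\gamma-1,\qquad q=\frac{\gamma K}{\gamma K+1},\qquad T=KR,$$
where $R$ is the number of rounds.

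> **Algorithm 1 (DP-Norm with memoryless timing).** Start from $w^0=u^0=0$. For $t=0,\dots,T-1$:
>
> 1. Set $w^{t+1}=q(w^t-\mu g^t)+(1-q)\Pi u^t$, where $g_i^t=\nabla f_i(w_i^t)$.
> 2. Independently for each arc $(i|j)$, with probability $h$, node $j$ draws $n^t_{i|j}\sim\mathrm{Norm}(0,\sigma^2I)$ and sends
> $$u_{i|j}^{t+1}=(1+\beta)(w_j^{t+1}+n_{i|j}^t)-\beta u_{j|i}^t .$$
> Otherwise $u^{t+1}_{i|j}=u^t_{i|j}$.
>
> Node $i$ outputs $w_i^{\rm out}=\frac1T\sum_{t<T}w_i^t$.

These are the updates of [1] with three specific choices. Gradients are full-batch. Each arc carries one message per round *on average*. Noise is drawn per message instead of per round.

The last choice is made for privacy. Two messages sent at different steps with the same noise reveal an increment of $w_i$ exactly, and for linear losses this reveals the local gradient. The synchronous privacy theorem of [1] is not affected by this issue.

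### B. Energy Identity

Let $\omega^t=w^{t+1}$, and define
$$x^t=u^t-\omega^t,\qquad y^t=w^{t+1}-w^t,\qquad J^t=P(\omega^t-\beta x^t)-u^t .$$
The dual variable of [1] is $\lambda_e=\pm(\eta_i/\gamma)(x_e-n)$, so $x$ is its noise-free part up to scale. With $\rho=h(1+\beta)=2/(\gamma K)$,
$$y+\mu g=\tfrac\rho2\Pi x,\qquad J_{\rm s}=-(1+\beta)x_{\rm s},\qquad J_{\rm a}=-2\omega_{\rm a}-(1-\beta)x_{\rm a}.\tag{1}$$

Step 2 reads $u^{t+1}=u^t+hJ^t+\xi^t$. Given the past, the *kicks* $\xi_e^t$ are independent and centered, with
$$\mathbb E_t\|\xi^t_e\|^2=h(1-h)\|J_e^t\|^2+p\sigma_0^2,\qquad\sigma_0^2:=h(1+\beta)^2\sigma^2.\tag{2}$$
Define the energy, the dissipation and the consensus model by
$$V(u,w)=\|u\|^2+2\|w\|^2,\qquad\mathcal D=2\|y\|^2+h(1-\beta^2)\|x\|^2,\qquad\bar w=\tfrac13\operatorname{avg}(u+2w).$$

***Lemma 1 (Energy identity):*** For arbitrary gradients,
$$V(u^t+hJ^t,w^{t+1})=V(u^t,w^t)-h(1-h)\|J^t\|^2-\mathcal D^t-4\mu\langle\omega^t,g^t\rangle,\tag{3}$$
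$$\bar w^{t+1}=\bar w^t-\tfrac23\mu\operatorname{avg}g^t+\tfrac1{6E}\textstyle\sum_e\xi_e^t.\tag{4}$$

The mean update removes the energy $h(1-h)\|J\|^2$ in (3), and the timing returns exactly this amount in (2). We call this *noise recycling*.

## V. Algorithm Analyses

All proofs are in the appendices.

### A. Assumptions

We assume $K\ge2$ and $0\le\kappa\le1$. Then $0\le\beta\le1$, $h\le\rho\le\min\{2h,1\}$, $1-\beta\le2\kappa$ and $\kappa\le1-\beta^2\le4\kappa$. Subsecs. V-B and V-D also use the following.

**(A1: Losses)** Every record loss is convex, $G$-Lipschitz and $L$-smooth.

**(A2: Minimizer)** $f$ has a minimizer $w^*$ with $\|w^*\|\le D$.

**(A3: Regularity)** All degrees equal $E_0$.

### B. Privacy Analysis

***Lemma 2 (Noise level):*** Assume (A1), (A3), $\mu\le2/L$ and $R\ge3\log(2/\delta)$. Then Alg. 1 is $(\varepsilon,\delta)$-DP whenever
$$\sigma\ge\sigma_*:=\frac{4\gamma K\mu G\sqrt{E_0R\log(3/\delta)}}{d\varepsilon}.$$

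### C. Noise Analysis

Run Alg. 1 with zero gradients, and define the *averaging gain* $\Gamma$ by
$$\lim_{R\to\infty}\frac{\mathbb E\|\bar w^{KR}\|^2}R=\frac{4p\sigma^2}{9\gamma^2\,\Gamma}.\tag{5}$$
Without the timing term in (2), we would have $\Gamma=2E$, the number of messages per round.

***Theorem 1 (Noise law):*** The limit (5) exists and $\Gamma\le2E$. Put
$$\Gamma_*=1+b_1+\frac NK+\sum_{i=2}^N\frac\kappa{\kappa+\ell_i}.$$

(a) On every connected graph,
$$2E\max\Big\{\frac\kappa{144},\ \min_e\frac{1-r_e}4\Big\}\le\Gamma\le C\,\Gamma_*.$$

(b) On every arc-transitive graph, $\Gamma\asymp\Gamma_*$.

(c) Suppose $\kappa=0$ and all $r_e$ are equal, as on trees and arc-transitive graphs. Then
$$b_1+\tfrac13\le\Gamma\le b_1+\tfrac13+24E/K.$$

*Proof sketch of Theorem 1.* A kick creates disagreement, which creates further kicks through (2). By (3), the energy of the kicks moves between arcs like the mass of a random walk. The walk is killed when energy is dissipated or enters a fixed point. Its mean lifetime is $2E/\Gamma$, and we estimate the killing probability one Laplacian mode at a time.

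For $\kappa=0$ and $K\to\infty$, the variance of the consensus model therefore grows by $\sigma^2/3$ per coordinate and round on every ring, whatever its size. On every tree it grows by $4\sigma^2/3$.

Recycling also occurs without memoryless clocks. In the *buffered schedule*, each arc carries exactly one message per round. The message is computed at an independent uniform inner step and used from the next round.

***Theorem 2 (One message per round):*** Let $\kappa=0$, and let the graph be a tree or arc-transitive. Let $v_K$ be the variance of $q^k$ for $k$ uniform on $\{1,\dots,K\}$, and put
$$\chi_K=\frac{2(1-q^{2K})}{2K+1},\qquad\Gamma_0=2b_1-\tfrac23+\mathbb 1[\text{the graph is bipartite}].$$
Under the buffered schedule, (5) holds with
$$\Gamma=\Gamma_0+(2E-\Gamma_0)\frac{\chi_K}{\chi_K+4v_K}.$$

The last fraction is about $6.6/K$ for large $K$.

The next result identifies when the dual variables grow.

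***Proposition 1 (Dual growth):*** In Alg. 1, suppose only that $\|g_i^t\|\le G$. If $\kappa=0$, then $\mathbb E\|x^{KR}\|^2\ge4b_1p\sigma^2R$. If $\kappa>0$ and $\mu,\sigma$ are fixed, then $\frac1T\sum_{t<T}\mathbb E\|x^t\|^2$ is bounded uniformly in $T$.

### D. Convergence Rate Analysis

Define
$$\mathrm{Risk}=\frac1N\sum_i\mathbb Ef(w_i^{\rm out})-f(w^*),\qquad\Phi=\frac{4G}{d\varepsilon}\sqrt{\frac{pE_0\log(3/\delta)}\Gamma},\qquad H=\frac E{\ell_2}.$$

***Theorem 3 (Excess risk):*** Assume (A3), and fix $K$ and $\kappa$.

(a) Assume (A1), (A2) and
$$R\ge3\log(2/\delta)+H\,(G^2/\Phi^2+LED/\Phi).$$
With $\mu=3D/(2\Phi T)$ and $\sigma=\sigma_*$, Alg. 1 is $(\varepsilon,\delta)$-DP and $\mathrm{Risk}\le CD\Phi$.

(b) Suppose $\Phi\le\min\{G,LD\}$. There are an instance satisfying (A1) and (A2), and a number $R_1$, such that $\mathrm{Risk}\ge D\Phi/40$ for all $R\ge R_1$, all $\mu>0$ and all $\sigma\ge\sigma_*$.

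### E. Discussion

Table I combines Theorems 1 and 3. On a ring the eigenvalues are $1-\cos(2\pi j/N)$, which gives $\Gamma\asymp1+N/K+N\sqrt\kappa$.

**TABLE I.** Worst-case risk at the best step size under the conditions of Theorem 3, in units of $GD\sqrt{p\log(3/\delta)}/(d\varepsilon)$ and up to constants.

| Graph | Setting | Risk |
|---|---|---|
| Ring | $\kappa=0$, $K\ge N$ | $1$ |
| Ring | any $\kappa$, $K$ | $(1+N/K+N\sqrt\kappa)^{-1/2}$ |
| Arc-transitive, degree $\ge3$ | any $\kappa$, $K$ | $N^{-1/2}$ |
| Any regular graph | constant $\kappa>0$, any $K$ | $N^{-1/2}$ |

The instance in Theorem 3(b) has identical losses at all nodes, so heterogeneity does not cause the loss of speed-up. Neither does dual growth. By Proposition 1, the dual variables grow without bound in the third row when $\kappa=0$, yet the speed-up is intact. On those graphs the circulations absorb the noise that would otherwise reach the model.

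The proof also gives a remedy that does not move the stationary point. Send with probability $2h$, double $\sigma^2$ to pay for the extra messages, and move $u_e$ only halfway to the received value. The mean dynamics and $\sigma_0^2$ are unchanged, while the timing term in (2) is at least halved. The matrix $Q$ of Appendix B then has column sums at most $\frac12$. The resulting noise is that of a gain of at least $E$ on every connected graph, even for $\kappa=0$.

Our results have limits. The experiments of [1] send once per round *and* use messages immediately. Each of our two schedules has one of these features, and we do not analyze their combination. For the small networks tested in [1], the effect found here is a constant factor. The threshold on $R$ is not optimized. Theorem 3(b) concerns the output of Alg. 1, not every estimator computed from its messages.

## VI. Conclusion

Under memoryless timing, DP-Norm recycles its privacy noise until the noise is dissipated or reaches a fixed point. Without denoising and with many local steps, averaging on arc-transitive graphs is governed by the number of independent cycles. Denoising supplies the missing dissipation. For smooth convex Lipschitz losses on a ring with $K\ge N$, this improves the long-run excess risk by a factor of order $\sqrt N$.

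## Appendix A: Proofs of Lemmas 1 and 2

*Lemma 1.* Since $P$ is an isometry,
$$\|u+J\|^2-\|u\|^2=\|\omega-\beta x\|^2-\|\omega+x\|^2=-2(1+\beta)\langle\omega,x\rangle-(1-\beta^2)\|x\|^2.$$
By (1) and $\Pi\omega=\omega$, we have $2\rho\langle\omega,x\rangle=4\langle\omega,y+\mu g\rangle$. Also $4\langle\omega,y\rangle=2\|\omega\|^2-2\|w\|^2+2\|y\|^2$. Hence
$$h(\|u+J\|^2-\|u\|^2)=2\|w\|^2-2\|\omega\|^2-\mathcal D-4\mu\langle\omega,g\rangle.\tag{6}$$
Now (3) follows from
$$\|u+hJ\|^2=\|u\|^2+h(\|u+J\|^2-\|u\|^2)-h(1-h)\|J\|^2.$$
Finally, $h\operatorname{avg}J=-\rho\operatorname{avg}x=-2\operatorname{avg}(y+\mu g)$, which gives (4). ∎

*Lemma 2.* Condition on the timing, and change a record at node $i$. Given all earlier messages, only $w_i$ differs between the two runs. A gradient step is nonexpansive for $\mu\le2/L$, so the distance $\Delta_t$ between the two values satisfies $\Delta_{t+1}\le q(\Delta_t+2\mu G/d)$. Thus $\Delta_t\le2\gamma K\mu G/d$.

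Each message of node $i$ is a function of earlier messages and a Gaussian release of $w_i^{t+1}$. The number of these messages is binomial with mean $E_0R$. It exceeds $2E_0R$ with probability at most $e^{-E_0R/3}\le\delta/2$. Otherwise, the facts in Subsec. II-B give $(\varepsilon,\delta/2)$-DP. ∎

## Appendix B: Proof of Theorem 1

It suffices to take $p=1$. For sequences, $\|\cdot\|_2$ denotes the $\ell^2$ norm over time.

### A. Response to One Kick

Consider the *mean dynamics*, in which $g=\xi=0$, started at $(u^0,0)$. By (3) they are given by a linear map that is nonexpansive in the norm $\sqrt V$, and the increments $(hJ^t,y^t)$ tend to zero. The orthogonal complement of the fixed space is invariant under such a map, and the map minus the identity is injective there. So the state converges geometrically to its $V$-orthogonal projection $z^\infty$ on the fixed space.

At a fixed point, (1) shows that $x$ is a circulation and $2\omega_{\rm a}=-(1-\beta)x$. Since $\omega_{\rm a}$ is orthogonal to circulations, both sides vanish. The fixed space is therefore spanned by the constant states $u=w$ and, if $\kappa=0$, by the states $(u,0)$ with $u$ a circulation.

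Summing (3) gives two expressions for a quadratic form:
$$\mathcal K(u^0):=\|u^0\|^2-h(1-h)\|J\|_2^2=V(z^\infty)+\textstyle\sum_t\mathcal D^t.\tag{7}$$
Put $k_e=\mathcal K(\mathbb 1_e)\le1$. Projecting $(\mathbb 1_e,0)$ on the fixed space gives
$$k_e=\frac1{6E}+\mathbb 1[\kappa=0]\,\frac{1-r_e}2+\sum_t\mathcal D^t.\tag{8}$$

### B. The Killed Walk

Let $Q^{(t)}_{e'e}=h(1-h)(J^t_{e'})^2$ for the response to $u^0=\mathbb 1_e$, and let $Q=\sum_tQ^{(t)}$. Column $e$ of $Q$ sums to $1-k_e<1$.

In the noisy system with zero gradients, all kicks are mutually orthogonal. By (2), the vector $m^t=(\mathbb E(\xi_e^t)^2)_e$ satisfies
$$m^t=\sigma_0^2\mathbf 1+\textstyle\sum_{s<t}Q^{(t-1-s)}m^s .$$
By induction, $m^t$ increases to $\sigma_0^2(I-Q)^{-1}\mathbf 1$. By (4), the limit (5) holds with
$$\Gamma=\frac{2E}\Lambda,\qquad\Lambda=\frac1{2E}\sum_{n\ge0}\mathbf 1^{\mathsf T}Q^n\mathbf 1\ge1.$$
The column sums of $Q$ give
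$$2E\min_ek_e\le\Gamma\le2E\max_ek_e.\tag{9}$$

We next show that the row sums of $Q$ are at most one. Take generating functions in a variable $S$. The mean dynamics give
$$\hat J=(PW-I)\hat u,\qquad(1-S)\hat u=u^0+hS\hat J,\qquad W=\frac{(1+\beta)(1-q)}{1-qS}\Pi-\beta I .$$
So $\hat J=Fu^0$, where $F$ is a rational function of $PW$ with scalar coefficients. Since $(PW)^{\mathsf T}=P(PW)P$, we get $F^{\mathsf T}=PFP$. Hence $Q_{e'e}=Q_{\bar e\bar e'}$, and every row sum is also a column sum.

Thus $Q^n\mathbf 1\le\mathbf 1$, and
$$\mathbf 1^{\mathsf T}Q^{n+1}\mathbf 1=\mathbf 1^{\mathsf T}Q^n\mathbf 1-k^{\mathsf T}Q^n\mathbf 1\ge\mathbf 1^{\mathsf T}Q^n\mathbf 1-\textstyle\sum_ek_e .$$
With $\bar k=\operatorname{avg}k$, this gives $\Lambda\ge\sum_{n\ge0}(1-n\bar k)_+\ge1/(2\bar k)$. Therefore
$$\Gamma\le2\textstyle\sum_ek_e=2\operatorname{tr}\mathcal K.\tag{10}$$

### C. Three Direct Estimates

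*Local steps.* Let $\|u^0\|=1$. Then $\|J\|_2^2\le2/h$ by (7). Also $y^0=(1-q)\Pi u^0$ and $y^{t+1}=qy^t+(1-q)h\Pi J^t$. Young's convolution inequality and $1-q\le h$ give $\|y\|_2\le\sqrt h+h\|J\|_2$. Hence
$$\|y\|_2^2\le6h.\tag{11}$$
For $\kappa=0$ we obtain $\sum_t\mathcal D^t\le12h$. Since $\sum_e(1-r_e)/2=b_1$, (8) and (9) prove (c).

*Circulations.* Both $P$ and $\Pi$ commute with $\Pi_{\mathcal C}$, so $\mathcal K(u)\ge\mathcal K(\Pi_{\mathcal C}u)$. If $u^0$ is a circulation, then $w^t=0$ and $J^t=-(1-\beta)x^t$, so $h(1-h)\|J^t\|^2\le\mathcal D^t$. By (7), $\mathcal K(u^0)\ge\frac12\|u^0\|^2$. In particular, $k_e\ge(1-r_e)/4$.

*Denoising.* Let $u^0=\mathbb 1_e$. Since $V\le1$, all entries of $u^t$ and $w^t$ are at most one in absolute value, and $|J_e^t|\le4$. For $0\le t\le K/16$,
$$u_e^t\ge\tfrac34,\qquad|\omega_e^t|\le\frac{t+1}{K+1}\le\tfrac1{16}+\tfrac13 .$$
So $x_e^t\ge\frac13$ at these times, and $k_e\ge h\kappa\cdot\frac K{16}\cdot\frac19=\frac\kappa{144}$.

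With (9), the last two estimates prove the lower bound in (a).

### D. Laplacian Modes

Let $\phi$ be a unit node eigenvector with eigenvalue $\ell=\ell_i$, $i\ge2$. Put
$$c=\|\phi_{\rm s}\|=\sqrt{1-\ell/2},\qquad\varsigma=\|\phi_{\rm a}\|=\sqrt{\ell/2}.$$
The spaces $U_i=\operatorname{span}(\phi_{\rm s},\phi_{\rm a})$ are orthogonal to each other, to constants and to circulations. If $u^0\in U_i$, then $u^t\in U_i$, $w^t\in\mathbb R\phi$ and $z^\infty=0$.

Write all vectors by their coefficients along $\phi$, $\phi_{\rm s}/c$ and $\phi_{\rm a}/\varsigma$, with $x_{\rm s}=0$ if $c=0$. Then (1) gives
$$y=\tfrac\rho2(cx_{\rm s}+\varsigma x_{\rm a}),\qquad J_{\rm a}=-2\varsigma\omega-(1-\beta)x_{\rm a}.\tag{12}$$

*Upper bound.* Let $u^0\in U_i$ be a unit vector. We have $\|x_{\rm s}\|_2^2\le\|J\|_2^2\le2/h$. By (11) and (12),
$$\varsigma\|x_{\rm a}\|_2\le\tfrac2\rho\|y\|_2+\|x_{\rm s}\|_2\le C/\sqrt h .$$
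So $h(1-\beta^2)\|x\|_2^2\le C\kappa/\ell$. This term is also at most one, by (7). Therefore
$$\mathcal K(u^0)\le C\Big(h+\frac\kappa{\kappa+\ell}\Big).\tag{13}$$

*Lower bound.* Take $u^0=\phi_{\rm a}/\varsigma$, and let $X=\|x_{\rm a}\|_2$ and $Y=\varsigma\|\omega\|_2$. With $x_{\rm s}^{-1}=0$, we have $x_{\rm s}^t=(1-\rho)x_{\rm s}^{t-1}-cy^t$. By (12),
$$(1+\tfrac{\rho c^2}2)\,x_{\rm s}^t=(1-\rho)x_{\rm s}^{t-1}-\tfrac{\rho c\varsigma}2x_{\rm a}^t .$$
Taking norms gives $\|x_{\rm s}\|_2\le\varsigma X/2$. Then (12) gives
$$h\varsigma X/4\le\|y\|_2\le2h\varsigma X.\tag{14}$$

Since $w^0=0$, summation by parts gives $\sum_t(u_{\rm a}^{t+1}-u_{\rm a}^t)\omega^t=-\sum_tu_{\rm a}^ty^t$. That is,
$$h\sum_t\big(2\varsigma\omega^t+(1-\beta)x_{\rm a}^t\big)\omega^t=\sum_t(x_{\rm a}^t+\varsigma\omega^t)\,y^t .$$
Multiply by $\varsigma/(2h)$, and apply Cauchy-Schwarz and (14). This gives $Y^2\le(\kappa+\varsigma^2)XY+\varsigma^2X^2$, so $Y\le(\kappa+2\varsigma)X$. Hence $\|J\|_2\le C(\kappa+\varsigma)X$, and (7) yields
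$$1=h(1-h)\|J\|_2^2+\textstyle\sum_t\mathcal D^t\le Ch(\kappa+\varsigma^2)X^2 .$$
On the other hand, (14) gives $\sum_t\mathcal D^t\ge h(h\varsigma^2/8+\kappa)X^2$. Therefore
$$\mathcal K(u^0)\ge\frac1C\,\frac{h\ell+\kappa}{\kappa+\ell}\ge\frac1{2C}\Big(h+\frac\kappa{\kappa+\ell}\Big).\tag{15}$$

*Conclusion.* The orthogonal complement of $\bigoplus_{i\ge2}U_i$ has dimension at most $2b_1+1$. So (13) gives $\operatorname{tr}\mathcal K\le C\Gamma_*$, and (10) completes (a).

The reverse bound on the trace follows from (15), the estimate for circulations, and $\operatorname{tr}\mathcal K\ge\frac13$, which holds by (8). On an arc-transitive graph all $k_e$ are equal, so $\Gamma=\operatorname{tr}\mathcal K$ by (9). This proves (b). ∎

## Appendix C: Proof of Theorem 2

Take $p=1$. During a round $u$ is fixed. If $a=\Pi u-w$ at the start of the round, the model after $k$ steps is $\Pi u-q^ka$. Given the state, the messages are independent, and a message from node $i$ has variance $4v_Ka_i^2+4\sigma^2$. Call its centered part a kick.

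Sum (6) over the $K$ steps, with $\beta=1$ and $g=0$. The left side is the expected change of $\|u\|^2$ without Gaussian noise, and $\sum\mathcal D=\chi_K\|a\|^2$. Subtracting the timing variance, the *mean* round map lowers $V$ by exactly $(\chi_K+4v_K)\|a\|^2$. Summing $h\operatorname{avg}J=-2\operatorname{avg}y$ shows that this map preserves $\bar w$.

Let $\mathcal U$ be the space of states along whose mean orbit $V$ is constant, equivalently $a\equiv0$. For a nonexpansive linear map in finite dimension, $\mathcal U^\perp$ is invariant and all orbits in it tend to zero.

On $\mathcal U$, the model $w$ is fixed, $x=u-w$ satisfies $\Pi x=0$, and the next value is $x'=P(w-x)-w$. The condition $\Pi x'=0$ gives $\Pi Px=\Pi Pw-w$. The same condition one round later gives $\Pi Px'=\Pi Pw-w$. Direct computation gives $\Pi Px'=w-\Pi Pw$. So $w$ is constant and $\Pi Px=0$. Conversely, these conditions imply $a\equiv0$.

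Thus $\mathcal U$ is the orthogonal sum of the constant states and $\{(x,0):\Pi x=\Pi Px=0\}$. The ranges of $\Pi$ and $P\Pi$ intersect in dimension $1+\mathbb 1[\text{bipartite}]$. The second summand therefore has dimension $2b_1-1+\mathbb 1[\text{bipartite}]$.

Let $\theta_e$ be the energy of the projection of $(\mathbb 1_e,0)$ on $\mathcal U$. The constants contribute $1/(6E)$ per arc, so $\sum_e\theta_e=\Gamma_0$. On trees and arc-transitive graphs all $\theta_e$ are equal. The response to a unit kick satisfies $(\chi_K+4v_K)\|a\|_2^2=1-\theta_e$, and it generates timing variance $4v_K\|a\|_2^2$. The derivation of (9) now applies round by round, with
$$k_e=\theta_e+(1-\theta_e)\frac{\chi_K}{\chi_K+4v_K}.$$
Hence $\Gamma=\sum_ek_e$, which is the stated value. ∎

## Appendix D: Proofs of Proposition 1 and Theorem 3

### A. Disagreement

***Lemma 3:*** Let each $g^t$ be determined by the past, with $\|g_i^t\|\le G$. Put $\mathcal P^t=\frac h{12E}\|J^t\|^2+\mathcal D^t$. On every connected graph,
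$$\frac1T\sum_{t<T}\mathbb E\mathcal P^t\le CE\,(HK\mu^2G^2+hp\sigma^2),\tag{16}$$
$$\frac1{2ET}\sum_{t<T}\mathbb E\|w^t-\bar w^t\|^2\le C\,(H^2K^2\mu^2G^2+Hp\sigma^2).\tag{17}$$

*Proof.* Let $V_\perp=V-6E\|\bar w\|^2$. This is the minimum of $V(u-b,w-b)$ over constants $b\in\mathbb R^p$. Such shifts leave $x$, $y$ and $J$ unchanged, so (3) applies to the state shifted by $\bar w^t$. The kicks add $(1-\frac1{6E})\mathbb E_t\|\xi^t\|^2$ to $V_\perp$ in expectation. By (2),
$$\mathbb E_tV_\perp^{t+1}\le V_\perp^t-\mathcal P^t+4\mu G\sqrt{2E}\,\|\omega^t-\bar w^t\|+2Ep\sigma_0^2.\tag{18}$$
We also have
$$\|\omega_{\rm a}\|^2\ge\tfrac{\ell_2}2\|\omega-\operatorname{avg}\omega\|^2,\qquad\operatorname{avg}\omega^t-\bar w^t=\tfrac13\operatorname{avg}(2y^t-x_{\rm s}^t).$$
With (1) and $w^t=\omega^t-y^t$, these give
$$\|\omega^t-\bar w^t\|^2+\|w^t-\bar w^t\|^2\le\frac C{\ell_2}\big(\|J\|^2+(1-\beta^2)\|x\|^2+\|y\|^2\big)\le CHK\,\mathcal P^t.\tag{19}$$
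The gradient term in (18) is therefore at most $\frac12\mathcal P^t+CEHK\mu^2G^2$. Summing from $V_\perp^0=0$ gives (16), and (19) then gives (17). ∎

### B. Proof of Proposition 1

For $\kappa>0$, use (16) and $\mathcal D\ge h\kappa\|x\|^2$.

For $\kappa=0$, (1) gives $\Pi_{\mathcal C}J=0$, and node vectors are orthogonal to circulations. So $\Pi_{\mathcal C}x^T=\sum_{t<T}\Pi_{\mathcal C}\xi^t$. The kicks are orthogonal, and (2) gives
$$\mathbb E\|x^T\|^2\ge Tp\sigma_0^2\sum_e\frac{1-r_e}2=4b_1p\sigma^2R.\qquad∎$$

### C. Proof of Theorem 3(a)

Given the timing, the updates are linear in the noise and the gradients. Split the state into a *noise part*, driven by the Gaussian noise with $g=0$, and a *gradient part*, driven by the actual gradients $g^t$ with no Gaussian noise. Lemmas 1 and 3 apply to each part. Put
$$\tau=\tfrac23\mu T,\qquad\nu^2=\frac{4Rp\sigma^2}{9\gamma^2\Gamma}.$$
At $\sigma=\sigma_*$ we have $\nu=\tau\Phi$.

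Let $\zeta^t=\frac1{6E}\sum_e\xi_e^t$. Since $m^t$ increases to its limit, the noise part has $\sum_t\mathbb E\|\zeta^t\|^2\le\nu^2$. For the gradient part, use (2) and (16) with $\sigma=0$. For the full system this gives
$$\textstyle\sum_t\mathbb E\|\zeta^t\|^2\le2\nu^2+CTHK\mu^2G^2 .$$

Convexity and smoothness give
$$\langle g_i^t,\bar w^t-w^*\rangle\ge f_i(\bar w^t)-f_i(w^*)-\tfrac L2\|w_i^t-\bar w^t\|^2.$$
Expand $\|\bar w^{t+1}-w^*\|^2$ using (4), sum over $t$, and apply (17). The time average $\bar w^{\rm out}$ then satisfies
$$\mathbb Ef(\bar w^{\rm out})-f(w^*)\le\frac{D^2+2\nu^2}{2\tau}+CHK\mu G^2+CL\,(H^2K^2\mu^2G^2+Hp\sigma^2).\tag{20}$$
By smoothness,
$$f(w_i^{\rm out})-f(w^*)\le2\big(f(\bar w^{\rm out})-f(w^*)\big)+L\|w_i^{\rm out}-\bar w^{\rm out}\|^2 .$$
So, by (17), Risk is at most $C$ times the right side of (20).

The chosen step size gives $\tau=D/\Phi$ and $\nu=D$. It also gives $K\mu=3D/(2\Phi R)$ and $p\sigma^2\le18ED^2/R$. Hence
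$$\mathrm{Risk}\le C\Big(D\Phi+\frac{HDG^2}{\Phi R}+\frac{LH^2D^2G^2}{\Phi^2R^2}+\frac{LHED^2}R\Big).$$
By the condition on $R$, each term in parentheses is at most $D\Phi$. The same condition and $H\ge\frac12$ give $\mu\le2/L$, so Lemma 2 applies. ∎

### D. Proof of Theorem 3(b)

*The noise part is large.* Extend the timing and noise to all integer times, and start the zero-gradient system at time $-t_0$. The Gaussian noise from different steps contributes orthogonally to $\xi^t$, and the second moments are bounded uniformly in $t_0$. As $t_0\to\infty$, the kicks therefore converge in $L^2$ to a stationary martingale difference sequence $\tilde\xi^t$. It is ergodic, being a shift-equivariant function of an i.i.d. sequence. Moreover, $\mathbb E\|\tilde\xi^t-\xi^t\|^2=p\,\mathbf 1^{\mathsf T}(m^\infty-m^t)\to0$.

The rescaled partial sums of a stationary, ergodic, square-integrable martingale difference sequence converge to Brownian motion [16, Thm. 18.3]. By Doob's inequality, the same holds with $\xi$ in place of $\tilde\xi$. So, for the noise part, each coordinate of $\bar w^{\rm out}/\nu$ converges in law to $\mathrm{Norm}(0,1/(3p))$. Fatou's lemma and the bound $\|v\|\ge\sum_j|v_j|/\sqrt p$ give
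$$\liminf_{R\to\infty}\ \mathbb E\|\bar w^{\rm out}\|/\nu\ge\sqrt{2/(3\pi)}>0.46 .$$

Let $Z_i$ be the noise part of $w_i^{\rm out}$. By (17), the node average of $\mathbb E\|Z_i-\bar w^{\rm out}\|$ is $o(\nu)$. Hence, for $R\ge R_1$,
$$\frac1N\sum_i\mathbb E\|Z_i\|\ge0.4\,\nu\ge0.4\,\tau\Phi .$$
The law of $Z_i/\sigma$ does not depend on $\mu$ or $\sigma$, so neither does $R_1$.

*The gradient part is small.* Let $G'=\Phi/15$ and $\|w^*\|=D$. Give every record the loss
$$G'\sqrt{\|w-w^*\|^2+(G'/L)^2}.$$
It is convex, $G'$-Lipschitz and $L$-smooth. Let $v_t^2$ be the expected energy of the gradient part. By (2), (3) and Cauchy-Schwarz,
$$v_{t+1}^2\le v_t^2+4\mu G'\sqrt E\,v_{t+1},$$
so $v_t\le4\mu G'\sqrt E\,t$. The root mean square of its models over the nodes is thus at most $v_t/(2\sqrt E)\le3G'\tau$.

*Conclusion.* Each $Z_i$ has a symmetric law, so $\mathbb E\|Z_i-w^*\|\ge\max\{D,\mathbb E\|Z_i\|\}$. Therefore
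$$\frac1N\sum_i\mathbb E\|w_i^{\rm out}-w^*\|\ge\frac D2+0.2\,\tau\Phi-3G'\tau=\frac D2 .$$
Finally, $f(w)-f(w^*)\ge G'(\|w-w^*\|-G'/L)$ and $G'/L\le D/15$. So
$$\mathrm{Risk}\ge\frac\Phi{15}\Big(\frac D2-\frac D{15}\Big)\ge\frac{D\Phi}{40}.\qquad∎$$

## References

[1] T. Fukami, T. Murata, K. Niwa, and I. Tyou, "DP-Norm: Differential privacy primal-dual algorithm for decentralized federated learning," *IEEE Trans. Inf. Forensics Security*, 2024, doi: 10.1109/TIFS.2024.3390993.

[2] K. Niwa, N. Harada, G. Zhang, and W. B. Kleijn, "Edge-consensus learning: Deep learning on P2P networks with nonhomogeneous data," in *Proc. ACM SIGKDD*, 2020.

[3] R. Lyons and Y. Peres, *Probability on Trees and Networks*. Cambridge Univ. Press, 2016.

[4] J. Dong, A. Roth, and W. J. Su, "Gaussian differential privacy," *J. Roy. Stat. Soc. B*, vol. 84, 2022.

[5] C. Dwork and A. Roth, "The algorithmic foundations of differential privacy," *Found. Trends Theor. Comput. Sci.*, vol. 9, 2014.

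[6] A. Lowy and M. Razaviyayn, "Private federated learning without a trusted server: Optimal algorithms for convex losses," in *Proc. ICLR*, 2023.

[7] Y. Takezawa, K. Niwa, and M. Yamada, "Theoretical analysis of primal-dual algorithm for non-convex stochastic decentralized optimization," 2022, *arXiv:2205.11979*.

[8] Y. Fan, W. Luo, and J. Zhang, "Private decentralized optimization with noise reduction and bias correction," 2026, *arXiv:2609.27658*.

[9] L. Majzoobi, F. Lahouti, and V. Shah-Mansouri, "Analysis of distributed ADMM algorithm for consensus optimization in presence of node error," 2019, *arXiv:1901.02436*.

[10] E. Cyffers, A. Bellet, and D. Basu, "From noisy fixed-point iterations to private ADMM for centralized and federated learning," in *Proc. ICML*, 2023.

[11] F. Iutzeler, P. Bianchi, P. Ciblat, and W. Hachem, "Asynchronous distributed optimization using a randomized alternating direction method of multipliers," 2013, *arXiv:1303.2837*.

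[12] S. O. Jordan, Q. Li, and R. Heusdens, "Privacy-preserving distributed optimisation using stochastic PDMM," 2023, *arXiv:2312.08144*.

[13] B. Bamieh and M. Filo, "An input-output approach to structured stochastic uncertainty," *IEEE Trans. Autom. Control*, vol. 65, 2020.

[14] J. Wang and N. Elia, "Distributed averaging under constraints on information exchange: Emergence of Lévy flights," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[15] P. Frasca and J. M. Hendrickx, "On the mean square error of randomized averaging algorithms," *Automatica*, vol. 49, 2013.

[16] P. Billingsley, *Convergence of Probability Measures*, 2nd ed. Wiley, 1999.
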